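# One Inhibitory Neuron Lifts Positive Neural Networks to All Regular Behaviors, at a Sharp Price in Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ameloot and Van den Bussche showed that neural networks without inhibition capture the monotone-regular behaviors. We ask how many inhibitory neurons must be added to obtain all regular behaviors, when $k$ input neurons deliver a new symbol at every time step. One is enough, and the price is delay. With $r$ inhibitory neurons and delay $d$, the largest possible $k$ is asymptotically $(r+1)^d(d-1)^{d-1}/d^d$ as $r+d\to\infty$. In particular, the optimal delay for one inhibitory neuron is $\lceil\log_2(ek\log_2k)+o(1)\rceil$. If inhibitory neurons may not connect to themselves, the base $r+1$ drops to $(r+\sqrt{r^2+4})/2$, which is the golden ratio for $r=1$. For fixed $r$, a constant amount of extra delay allows networks whose size is linear in the given automata and nearly linear in $k$.

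## 1 Introduction

**Scarce inhibition.** Ameloot and Van den Bussche (2015) study recurrent threshold networks with nonnegative weights and with many input neurons that can be active together. These *positive* networks capture the monotone-regular behaviors, in which an output neuron reacts to a regular pattern regardless of any additional input activity. A delay of one time unit always suffices.

Their motivation is a picture of cortical circuits in which excitation carries the content and inhibition regulates the amount of activity. They suggest that inhibitory neurons could lift the expressive power to all regular behaviors, and that the delay might then depend on the wiring. In this article we count the inhibitory neurons:

> How many inhibitory neurons does a positive network need in order to implement every regular behavior over $k$ input neurons with delay $d$?

The question depends on having both parallel inputs and a delay. An arbitrary behavior may need to know which of the $k$ input neurons are inactive, and $k$ new bits arrive at every step. A few inhibitory neurons must therefore serve many symbols at once, each with its own deadline.

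**Expressivity study.** Let $K(r,d)$ be the largest $k$ for which $r$ inhibitory neurons and delay $d$ suffice. Put
$$c_d=\frac{(d-1)^{d-1}}{d^d},$$
with $0^0=1$. Then $c_d\ge 1/(ed)$ and $c_d\sim1/(ed)$. Our main result is
$$K(r,d)=(1+o(1))\,c_d\,(r+1)^d\qquad\text{as }r+d\to\infty .$$
The construction works for every $k<c_d(r+1)^d$. For example, one inhibitory neuron and a delay of $27$ suffice for every regular behavior over a million input neurons.

**Self-connections.** The construction lets inhibitory neurons inhibit themselves, whereas Ameloot and Van den Bussche exclude self-connections. For excitatory neurons that exclusion is harmless. For inhibitory neurons it changes the answer: for fixed $r$, the number of input neurons becomes $\Theta(\rho^d/d)$ with $\rho=(r+\sqrt{r^2+4})/2$.

**Relevance.** In our optimal networks, the activity of the inhibitory neurons depends only on *how many* input neurons were active at each time. All information about *which* neurons were active travels over excitatory connections. So, inhibition that merely responds to the amount of activity already gives full expressive power. The upper bound shows that no other use of $r$ inhibitory neurons is asymptotically better.

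**Outline.** Section 2 discusses related work, and Section 3 defines the model. Section 4 contains the upper bound, the lower bound, the resulting trade-off, and a result on network size. Section 5 lists open questions.

## 2 Related Work

The simulation of automata by threshold networks with unrestricted inhibition is classical (Minsky, 1967; Šíma and Wiedermann, 1998). Ameloot and Van den Bussche (2015) treat the opposite case $r=0$. Lynch et al. (2017) trade the number of inhibitory neurons against convergence time for one task, winner-take-all, in stochastic networks with a fixed input. We know of no earlier bounds on the number of inhibitory neurons needed for all regular behaviors at a given delay.

The closest results concern negations in acyclic circuits. Markov (1958) proved that $\lceil\log_2(k+1)\rceil$ negations are necessary and sufficient to complement $k$ bits, and Fischer (1975) achieved this in polynomial size. Kochergin and Mikhailovich (2016) give an extension to many-valued logic. Santha and Wilson (1993) showed that threshold circuits of constant depth need polynomially many negations, about $dk^{1/d}$ when the negations occupy $d$ layers. Such circuits can be pipelined to process a stream, but they never use fewer negations than Markov's bound. Recurrence lowers that number to one, and for fixed delay it lowers the coefficient $d$ to $d/(d-1)^{1-1/d}$. Our upper bound starts from Markov's idea of following the negations along a chain of inputs. Section 4.4 uses Fischer's idea of testing a bit by leaving it out of a count.

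It is known that a circuit with feedback can reuse a single inverter if its input is held fixed until the circuit settles (Huffman, 1971). Our input does not wait. One could collect a block of symbols and complement it while the next block is being collected. This spends half of the delay on collecting, and handles only about the square root of the optimal number of input neurons.

Our construction instead uses an expansion in a non-integer base (Rényi, 1957), in the manner of the beta-encoders of Daubechies et al. (2006), with new input added at every step. The use of an unstable linear system to expose old differences also appears in control over communication channels (Sahai and Mitter, 2006). The use of a count to detect one-sided changes goes back to Berger (1961). Finally, the golden ratio is known to govern binary search when each answer arrives one question late (Ambainis et al., 2002). An inhibitory neuron without a self-connection is in a similar position.

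## 3 Preliminaries

### 3.1 Strings and Behaviors

Let $\mathcal I$ be a set of $k\ge1$ input neurons. A *symbol* is a subset of $\mathcal I$. For a string $\alpha=(\alpha_1,\dots,\alpha_n)$ of symbols, $\alpha_{\to t}$ denotes its prefix of length $t$. A string is *silent* if all its symbols are empty. For strings of equal length, we write $\alpha\le\beta$ if $\alpha_t\subseteq\beta_t$ for all $t$. A *chain* is a nonempty set of strings that is totally ordered by $\le$.

A *behavior* $\mathbf B$ maps each nonempty string to a subset of a finite set $\mathcal O$ of output neurons. A language is *founded* if each of its strings begins with a nonempty symbol. We call $\mathbf B$ *regular* if each $x\in\mathcal O$ has a founded regular language $\mathcal L(x)$ such that
$$x\in\mathbf B(\alpha)\iff\text{$\alpha$ without its leading empty symbols belongs to }\mathcal L(x).$$

The *monotone-regular* behaviors are defined in the same way, but with the condition that $\alpha$ *embeds* some $\beta\in\mathcal L(x)$, meaning that $\beta\le\alpha'$ for a suffix $\alpha'$ of $\alpha$. They form a subclass of the regular behaviors.

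The *complement behavior* has an output neuron $\bar x$ for each $x\in\mathcal I$. It activates $\bar x$ when the input string is not silent and its last symbol does not contain $x$. This behavior is regular.

### 3.2 Networks with Inhibitory Neurons

A *network* consists of disjoint finite sets $\mathcal I$, $\mathcal O$, $\mathcal A$, and $\mathcal H=\{h_1,\dots,h_r\}$ of input, output, excitatory, and inhibitory neurons, together with real weights $\mathcal W(x,y)$ for $y\notin\mathcal I$. Weights leaving $\mathcal I\cup\mathcal A$ are nonnegative, those leaving $\mathcal H$ are nonpositive, and those leaving $\mathcal O$ are zero. The sets of active neurons on input $\alpha$ are $N_0(\alpha)=\emptyset$ and
$$N_t(\alpha)=\Big\{y\notin\mathcal I\ \Big|\ \sum_{x\in\alpha_t\cup N_{t-1}(\alpha)}\mathcal W(x,y)\ge1\Big\}.$$
The network *implements $\mathbf B$ with delay $d$* if, on every input, no output neuron is active up to time $d$, and $N_{t+d}(\alpha)\cap\mathcal O=\mathbf B(\alpha_{\to t})$ for $t\ge1$. A network has finitely many states and ignores leading empty symbols, so the behavior $\alpha\mapsto N_{|\alpha|}(\alpha)\cap\mathcal O$ is always regular.

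A network is *strict* if $\mathcal W(h,h)=0$ for all $h\in\mathcal H$. When this is not required, we speak of *general* networks.

**Design choices.** We allow self-connections on excitatory neurons because they are easily removed. Give such a neuron $y$ a twin $y'$ with the same incoming weights from all other neurons, and move the weight of $(y,y)$ to both $(y,y')$ and $(y',y)$. Strict networks thus amount to networks without any self-connections.

We do not bound the size of weights. For $r=0$, weights above $1$ can be lowered to $1$ without effect, so we recover the positive networks of Ameloot and Van den Bussche.

### 3.3 Traces

Write $H_t(\alpha)=N_t(\alpha)\cap\mathcal H$. The *trace* of $\alpha$ up to time $t$ is $(H_1(\alpha),\dots,H_t(\alpha))$. If no time is mentioned, we take $t=|\alpha|$.

**Lemma 3.1.**

1. If $\alpha\le\beta$ have the same trace up to time $t-1$, then $N_t(\alpha)\subseteq N_t(\beta)$.
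2. If $\alpha\le\beta\le\alpha'$, and $\alpha$ and $\alpha'$ have the same trace, then $\beta$ has that trace too.

*Proof.* Both parts follow by induction on time. In the first, every neuron receives the same inhibition on both strings, and at least as much excitation on $\beta$. In the second, the first part gives $H_t(\alpha)\subseteq H_t(\beta)\subseteq H_t(\alpha')=H_t(\alpha)$. ∎

## 4 Expressivity Results

From now on $r,d\ge1$. We treat both kinds of network together, using the following parameters.

| | $\rho$ | $\gamma$ | $g$ |
|---|---|---|---|
| general | $r+1$ | $1$ | $1$ |
| strict | $(r+\sqrt{r^2+4})/2$ | $\rho/(\rho+1)$ | $2$ |

In the strict case $\rho^2=r\rho+1$, and $\gamma\ge1/\varphi$ where $\varphi=(1+\sqrt5)/2$. We will use the identities
$$1+\gamma r=\rho\quad\text{(both cases)},\qquad\rho-\gamma=\rho\gamma\quad\text{(strict case)}.\tag{4.1}$$

### 4.1 Upper Bound

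Fix a network that implements the complement behavior with delay $d$. In this subsection, all strings begin with the symbol $\mathcal I$, so none is silent. The first lemma says that the trace must separate comparable strings in time.

**Lemma 4.1.** If $\alpha\le\beta$ have length $t+d-1$ and $\alpha_t\ne\beta_t$, then their traces differ.

*Proof.* Suppose the traces agree, and append an empty symbol to both strings. By Lemma 3.1, $N_{t+d}(\alpha)\subseteq N_{t+d}(\beta)$. But for $x\in\beta_t\setminus\alpha_t$, the neuron $\bar x$ belongs to the first set and not to the second. ∎

#### 4.1.1 Counting Traces

Let $G$ be a nonempty set of strings of length $n$ with a common trace up to time $p<n$. An *$s$-class* of $G$ is a maximal subset with a common trace up to time $s$. Let $Z_s(G)$ be the number of $s$-classes.

Write $\bar s=\max(p,s-g)$. We call $G$ *ordered* if, for $p<s\le n$, the prefixes of length $s$ of the strings in any one $\bar s$-class form a chain. In particular, $G$ is ordered if it is a chain.

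**Lemma 4.2.** If $G$ is ordered, then $Z_n(G)\le\rho^{n-p}/\gamma$.

*Proof.* By Lemma 3.1, the sets $H_s$ that occur within one $(s-1)$-class are nested. There are at most $r+1$ of them, which proves the general case.

Suppose the network is strict. For $p\le s<n$, let $D_s$ count the pairs $(X,h)$ where $X$ is an $s$-class, $h\in\mathcal H$, and the activity of $h$ at time $s+1$ is not constant on $X$. Put $\Phi_s=Z_s+\gamma D_s$. We show that $\Phi_{s+1}\le\rho\Phi_s$ for $p\le s\le n-2$.

Consider an $s$-class, truncated to length $s+2$. It is a chain, along which $N_{s+1}$ increases. Its $(s+1)$-classes are therefore consecutive intervals. Call the boundary between two adjacent intervals *simple* if $H_{s+1}$ gains exactly one neuron there. Over all $s$-classes, let there be $j_1$ simple boundaries and $j_2$ other boundaries. Each neuron is gained at most once per $s$-class, so
$$Z_{s+1}=Z_s+j_1+j_2,\qquad j_1+2j_2\le D_s .$$

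Take a simple boundary between $Y$ and $Y'$, where $h$ is gained. On $Y\cup Y'$, the other inhibitory neurons have constant activity at time $s+1$. Since $\mathcal W(h,h)=0$, the activity of $h$ at time $s+2$ is nondecreasing along $Y\cup Y'$. It is thus constant on $Y$ or on $Y'$. Different boundaries within an $s$-class concern different neurons, so $D_{s+1}\le rZ_{s+1}-j_1$. By (4.1) and $2\gamma\ge1$,
$$\Phi_{s+1}\le\rho Z_{s+1}-\gamma j_1=\rho(Z_s+\gamma j_1+j_2)\le\rho\Phi_s .$$

Finally, $\Phi_p\le1+\gamma r=\rho$, and nestedness gives $Z_n\le Z_{n-1}+D_{n-1}\le\Phi_{n-1}/\gamma$. ∎

For a set $C$ of strings, let $C\emptyset^L$ be obtained by appending $L$ empty symbols to each string. Let $V_L$ be the largest number of traces in $C\emptyset^L$, over all chains $C$ whose strings have a common trace. Splitting into classes after $L$ steps, and using Lemma 4.2, we get
$$V_0=1,\qquad V_{L+L'}\le V_LV_{L'},\qquad V_L\le\rho^L/\gamma .$$

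Fix symbols $\emptyset=S_0\subset S_1\subset\dots\subset S_k=\mathcal I$. The *fan of depth $i$* over a string $\alpha$ is the chain $\{\alpha S_j\emptyset^{i-1}\mid0\le j\le k\}$. Let $m_i$ be the least number of traces in a fan of depth $i$. By Lemma 4.1, each fan of depth $d$ has $k+1$ traces. Hence
$$m_i\ge\frac{k+1}{V_{d-i}}\qquad(1\le i\le d).\tag{4.2}$$

The next lemma is the central step. Intuitively, even while reading empty symbols, the network must keep some traces in reserve for the symbols that could have arrived instead.

**Lemma 4.3.** For $L\ge1$,
$$V_L\le\frac{\rho^L}{\gamma}\prod_{i=1}^L\Big(1-\frac{\gamma(m_i-1)}{\rho^{\,i+g-1}}\Big),$$
and every factor of the product lies in $(0,1]$.

*Proof.* The last assertion follows from $1\le m_i\le\rho^i/\gamma$. Let $C$ be a chain of strings of length $p$ with a common trace, and put $n=p+L$.

*Construction.* We build sets $C\emptyset^L=G_p\subseteq G_{p+1}\subseteq\dots\subseteq G_n$ with two properties:

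- the strings of $G_s$ have only empty symbols after position $s$;
- each $\bar s$-class of $G_s$ is a chain.

Both hold for $G_p$. Given $G_{s-1}$, let $X$ be one of its $\bar s$-classes. It is a chain, because it lies within an $\overline{s-1}$-class. Let $\alpha$ be its largest string, and let $X'$ be the union of $X$ and the fan of depth $i=n-s+1$ over $\alpha_{\to s-1}$. The smallest string of this fan is $\alpha$ itself. So $X'$ is a chain with a common trace up to time $\bar s$. Let $G_s$ be the union of all the sets $X'$.

Stages after $s$ create no new prefixes of length $s$. Therefore $G_n$ is ordered, and $Z_n(G_n)\le\rho^L/\gamma$.

*Counting.* By Lemma 3.1(2), the only trace shared by $X$ and its fan is the trace of $\alpha$. So $Z_n(X)\le Z_n(X')-(m_i-1)$. Lemma 4.2, applied to the chain $X'$, gives
$$Z_n(X')\le\rho^{\,n-\bar s}/\gamma\le\rho^{\,i+g-1}/\gamma .$$
Combining the two inequalities and summing over $X$, we obtain
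$$Z_n(G_{s-1})\le Z_n(G_s)\Big(1-\frac{\gamma(m_i-1)}{\rho^{\,i+g-1}}\Big).$$
Multiplying over $s=p+1,\dots,n$ proves the lemma. ∎

#### 4.1.2 Upper Bound Result

**Theorem 4.4.** Suppose a network with $r$ inhibitory neurons implements the complement behavior over $k$ input neurons with delay $d$. Then:

1. $k+1\le c_d(r+2)^d$;
2. $k+1\le(1+\varepsilon_d)(r+1)^d/(ed)$, where $\varepsilon_d$ depends only on $d$ and is $O(\log d/\sqrt d)$ as $d\to\infty$;
3. if the network is strict, $k+1\le8\rho^{d+1}/d$ with $\rho=(r+\sqrt{r^2+4})/2$.

*Proof.* Write $b_L=V_L/\rho^L$ and $\nu=(k+1)/\rho^d$. Then (4.2) reads $m_i\ge\nu\rho^i/b_{d-i}$. Parts 1 and 2 use the general parameters.

*Part 1.* Lemma 4.3 with $L=1$ gives $m_1\le r+2-V_1$. By (4.2),
$$k+1\le m_1V_{d-1}\le(r+2-V_1)V_1^{d-1}.\tag{4.3}$$
The maximum of $(a-z)z^{d-1}$ over $0\le z\le a$ is $c_da^d$.

*Part 2.* For bounded $d$, it suffices that $k+1=m_d\le\rho^d$. For large $d$, put
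$$L=\lceil\sqrt d\,\rceil,\qquad\ell=\lceil\log_2d\rceil,\qquad j=\lfloor d/L\rfloor-1,\qquad\mu=b_{d-L}.$$
The sequence $b$ is submultiplicative with $b_1\le1$, so it is nonincreasing and $0<\mu\le1$. Thus $m_i\ge\nu\rho^i/\mu$ for $i\le L$.

In Lemma 4.3, keep only the factors with $i>\ell$. Since $\sum_{i>\ell}\rho^{-i}\le1/d$, we get
$$b_L\le\exp\big(-(L-\ell)\nu/\mu+1/d\big).$$
Also $\mu\le b_L^{\,j}$, because $jL\le d-L$. Taking logarithms gives
$$j(L-\ell)\,\nu\le\mu\ln\frac1\mu+\frac{\mu j}{d}\le\frac1e+\frac1L .$$
The claim follows because $j(L-\ell)=d\,(1-O(\log d/\sqrt d))$.

*Part 3.* For $d=1$, use Part 1. Otherwise, take the strict parameters, put $\ell=\lfloor d/2\rfloor$, and let $\mu$ be the largest $b_L$ with $d-\ell\le L\le d-1$. Then $m_i\ge\nu\rho^i/\mu$ for $i\le\ell$.

Apply Lemma 4.3 to the maximizing $L$, which is at least $\ell$, and keep the factors with $i\le\ell$. Since $\sum_{i\ge1}\rho^{-i-1}\le1$,
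$$\mu\le\frac1\gamma\exp\Big(1-\frac{\gamma\ell\nu}{\rho\mu}\Big),\qquad\text{so}\qquad\frac{\gamma\ell\nu}{\rho}\le\mu\ln\frac{e}{\gamma\mu}\le\frac1\gamma .$$
With $\ell\ge d/3$ and $\gamma\ge1/\varphi$, we obtain $\nu\le3\varphi^2\rho/d<8\rho/d$. ∎

**Remark 4.5.** The proof uses only that neurons respond monotonically to input neurons and excitatory neurons. Theorem 4.4 therefore remains true if threshold functions are replaced by arbitrary functions with this property. A network is then called strict if no inhibitory neuron reads its own activity.

### 4.2 Lower Bound

In this subsection we assume $k<\gamma c_d\rho^d$. We first build a subnetwork, the *accumulator*, that contains all inhibitory neurons and does not depend on the behavior.

Intuitively, the accumulator stores a number. At each step, the inhibitory neurons remove its leading digit, the remainder is multiplied by a factor $\lambda<\rho$, and the amount of new input is added. The multiplication magnifies old differences until they affect a digit. The margin $\rho-\lambda$ leaves room for the new input.

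#### 4.2.1 The Accumulator

**Parameters.** For an integer $M\ge1$, put
$$\lambda=\rho\Big(1-\frac1d\Big),\qquad E=\sum_{i=0}^{d-2}\lambda^i,\qquad T=M\lambda^{d-1}-E .$$
Since $(\rho-\lambda)\lambda^{d-1}=c_d\rho^d$, we can choose $M$ so large that
$$Mk<\gamma(\rho-\lambda)T .\tag{4.4}$$
In particular, $T>0$. Define *offsets* $o_0=0$ and $o_a=T+(a-1)\gamma T$ for $a\ge1$. By (4.1), $o_{r+1}=\rho T$, and in the strict case $o_r=\rho\gamma T$.

**States.** In the general case there is a single *mode*, $0$. In the strict case the modes are $0,\dots,r$. The *free indices* of mode $\sigma$ are the elements $i_1<\dots<i_{r_\sigma}$ of $\{1,\dots,r\}\setminus\{\sigma\}$.

A *state* is a pair $q=(\sigma,v)$ of a mode and an integer *level* $0\le v<o_{r_\sigma+1}$. It has:

- a *digit* $a$, determined by $o_a\le v<o_{a+1}$;
- a set $H(q)$, consisting of $h_{i_1},\dots,h_{i_a}$, and also $h_\sigma$ if $\sigma\ne0$;
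- a *carry* $F(q)=\lfloor\lambda(v-o_a)\rfloor$;
- a *next mode* $\sigma^+(q)$, which is $i_a$ if we are in the strict case and $a\ge1$, and is $0$ otherwise.

So, in the strict case, the highest free neuron that fires is made to fire once more. This will remove its need to inhibit itself.

The successor of $q$ on a symbol $S$ is
$$\big(\sigma^+(q),\ F(q)+M|S|\big).\tag{4.5}$$
There is one more state, the initial state $\bot$. It has mode $0$, level $-1$, digit $0$, $H(\bot)=\emptyset$, carry $-M$, and next mode $0$. Its successor is $\bot$ on the empty symbol, and is given by (4.5) otherwise.

Formula (4.5) always yields a state. Indeed, if the next mode is $0$, the new level is at most $\lambda T+Mk$, which is below $\rho T$ by (4.4). Otherwise $v-o_a<\gamma T$, and the new level is at most $\lambda\gamma T+Mk<\rho\gamma T$.

**Neurons.** Take an excitatory neuron $y_{\sigma,j}$ for each state $(\sigma,j)\neq\bot$. We represent states by the sets
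$$N(\bot)=\emptyset,\qquad N(\sigma,v)=\{y_{\sigma,0},\dots,y_{\sigma,v}\}\cup H(\sigma,v).$$
The following claim is proved in Appendix A.

**Claim 4.6.** Let $\mathcal H'\subseteq\mathcal H$, and let $f$ be a real function on states with $f(\bot)=0\le f(\sigma,0)$ for all $\sigma$. Suppose that $f(\sigma,v-1)\le f(\sigma,v)$ whenever $v\ge1$ and $H(\sigma,v-1)\cap\mathcal H'=H(\sigma,v)\cap\mathcal H'$. Then there are weights, nonnegative on the $y_{\sigma,j}$, nonpositive on $\mathcal H'$, and zero on $\mathcal H\setminus\mathcal H'$, whose sum over $N(q)$ equals $f(q)$ for every state $q$.

**Lemma 4.7.** These neurons can be connected so that the active set is always $N(q)$, where $q$ is the state reached on the input read so far. In the strict case, the resulting network is strict.

*Proof.* Let $\Omega$ be a large number. For each neuron $z$ and mode $\tau$, define $\theta_z(\tau)$ as follows.

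- For $z=y_{\sigma,j}$, it is $j$ if $\tau=\sigma$, and $\Omega$ otherwise.
- For $z=h_i$, it is $o_a$ if $i$ is the $a$-th free index of $\tau$, and $-\Omega$ if $\tau=i$.

Put $f_z(q)=F(q)-\theta_z(\sigma^+(q))$, and note that $f_z(\bot)<0$. After reading $S$ in state $q$, neuron $z$ should be active exactly when $f_z(q)+M|S|\ge0$.

We apply Claim 4.6 to $f=f_z-f_z(\bot)$. We have $f(\sigma,0)=M$, and $f$ is nondecreasing in the level as long as the mode and digit stay the same. So the claim applies with $\mathcal H'=\mathcal H$.

For $z=h_i$ in the strict case, it also applies with $\mathcal H'=\mathcal H\setminus\{h_i\}$. Indeed, suppose $h_i$ is the only neuron gained from $H(\sigma,v-1)$ to $H(\sigma,v)$. Then the next mode of $(\sigma,v)$ is $i$, and that of $(\sigma,v-1)$ is not. So $f$ increases there when $\Omega$ is large.

Give $z$ these weights, and weight $M$ from every input neuron. Dividing all of them by $|f_z(\bot)|$ turns the desired condition into a comparison with threshold $1$. ∎

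The next lemma says that the accumulator exposes, within $d$ steps, any attempt to pass off a smaller string as the true input.

**Lemma 4.8.** Let $\beta\le\alpha$ have length $n=t+d-1$, with $\beta_{\to t}$ not silent. Let $0\le p<t$ be such that $\beta_{\to p}$ is silent or equal to $\alpha_{\to p}$. Suppose $H_s(\alpha)\subseteq H_s(\beta)$ for $p\le s<n$. Then the two states at time $n$ have the same mode. Moreover, if $\beta_{\to t}\ne\alpha_{\to t}$, then $\beta$ has a strictly smaller digit at time $n$.

*Proof.* Let $\delta_s$ be the level of $\alpha$ minus the level of $\beta$ at time $s$. We first show that the modes agree and $\delta_s\ge0$ for $p\le s\le n$.

At time $p$, either the states are equal, or $\beta$ is in state $\bot$. In the latter case $H_p(\alpha)=\emptyset$, so $\alpha$ has mode $0$ as well.

If the statement holds at time $s<n$, then $H_s(\beta)\subseteq H_s(\alpha)$. By assumption these sets are then equal. So the digits and next modes agree, and $\alpha$ has at least the carry of $\beta$. The statement follows for time $s+1$.

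Now suppose that $\beta_{\to t}\neq\alpha_{\to t}$, but that the digits also agree at time $n$. Let $s_0\le t$ be the first position where $\beta$ is nonempty. We choose a position $s$ with $s_0\le s\le t$.

- If $\alpha_{\to s_0-1}$ is not silent, take $s=s_0$. At time $s-1$, the carry of $\alpha$ is nonnegative and that of $\beta$ is $-M$.
- Otherwise, let $s$ be the first position where the strings differ. The carries at time $s-1$ are equal, and $|\alpha_s|>|\beta_s|$.

In both cases $\delta_s\ge M$. Also $s>p$, because $\beta_{\to s}$ is neither silent nor equal to $\alpha_{\to s}$.

From time $s$ on, neither state is $\bot$ and the digits agree. So (4.5) gives $\delta_{j+1}\ge\lambda\delta_j-1$ for $s\le j<n$, and hence
$$\delta_{s+d-1}\ge M\lambda^{d-1}-E=T .$$
But two nonnegative levels with the same digit differ by less than $T$. This is a contradiction. ∎

#### 4.2.2 Lower Bound Result

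**Theorem 4.9.** If $k<\gamma c_d\rho^d$, then every regular behavior over $k$ input neurons is implemented with delay $d$ by a network with $r$ inhibitory neurons. With the strict parameters, the network is strict.

*Proof.* The idea is to try all guesses for the recent input in parallel. Excitation rejects the guesses that contain too much, and the trace rejects those that contain too little.

Let $\mathbf B$ be regular. Take a deterministic automaton for each $\mathcal L(x)$, started at the first nonempty symbol. The *configuration* of a non-silent string consists of the states of these automata and of the accumulator. Silent strings have configuration $\bot$. A configuration determines the value of $\mathbf B$, and together with a symbol it determines the next configuration.

We add to the accumulator a neuron $\mathit{on}$, with weight $1$ from itself and from each input neuron. It is active at time $t$ exactly when $\alpha_{\to t}$ is not silent. We also add a neuron $z_\kappa$ for each configuration $\kappa\ne\bot$, and we will arrange that, for all $t\ge-d$,
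$$z_\kappa\in N_{t+d}(\alpha)\iff t\ge1\text{ and $\alpha_{\to t}$ has configuration }\kappa .\tag{4.6}$$

**Guesses.** A *guess* is a pair $(\kappa,\eta)$ of a configuration and a string, such that either

- $\kappa\ne\bot$ and $|\eta|=d+1$; or
- $\kappa=\bot$, $|\eta|\in\{d,d+1\}$, and $\eta_1\ne\emptyset$.

Reading $\eta$ from $\kappa$ gives predicted accumulator states $\hat q_0,\dots,\hat q_{|\eta|}$. The *result* of the guess is the configuration reached after $|\eta|-d+1$ symbols. It is never $\bot$.

The guess *fits* the input $\alpha$ at time $n$ if $p=n-|\eta|\ge0$ and:

1. $\eta_j\subseteq\alpha_{p+j}$ for $1\le j\le|\eta|$;
2. $H_{p+j}(\alpha)\subseteq H(\hat q_j)$ for $0\le j<|\eta|$;
3. $\kappa=\bot$, or $\alpha_{\to p}$ has configuration $\kappa$.

For each guess we add excitatory neurons $u_1,\dots,u_{|\eta|}$. Neuron $u_j$ *requires* the input neurons in $\eta_j$, and also $u_{j-1}$ if $j>1$. If $\kappa\ne\bot$, then in addition $u_1$ requires $\mathit{on}$, and $u_{|\eta|}$ requires $z_\kappa$. Each $u_j$ requires at least one neuron. It receives equal weights, summing to $1$, from the neurons it requires. It receives weight $-1$ from each inhibitory neuron outside $H(\hat q_{j-1})$.

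Provided that (4.6) holds at time $n-1$, neuron $u_{|\eta|}$ is active at time $n$ exactly when the guess fits at time $n$. Here we use that $n-1=p+d$ if $\kappa\neq\bot$.

**Weights.** The final digit must be compared by $z_\kappa$ itself, since an extra neuron would cost a time unit. Let $\Gamma$ be the number of guesses, and put $\Lambda=r\Gamma$. For a state $q$ with digit $a$ and free indices $i_1<i_2<\cdots$, put
$$J(q)=\Lambda^{i_1}+\dots+\Lambda^{i_a}.$$
Neuron $z_\kappa$ receives:

- weight $-\Lambda^i$ from each $h_i$;
- weight $\Lambda^\sigma$ from $y_{\sigma,0}$, for each mode $\sigma\ne0$;
- weight $J(\hat q_{|\eta|})+1$ from the last neuron of each guess with result $\kappa$.

The first two items together contribute $-J(q)$ when the accumulator is in state $q$.

**Correctness.** We prove (4.6) by induction on time. It holds at time $0$. Consider time $t+d\ge1$, put $n=t+d-1$, and let $q$ be the accumulator state at time $n$.

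*Direction 1.* Suppose $t\ge1$ and $\alpha_{\to t}$ has configuration $\kappa$. If the first nonempty symbol is at a position $s_0\in\{t-1,t\}$, take the guess $(\bot,(\alpha_{s_0},\dots,\alpha_n))$. Otherwise, take the configuration of $\alpha_{\to t-2}$ together with $(\alpha_{t-1},\dots,\alpha_n)$. This guess fits, has result $\kappa$, and predicts the final state $q$. So $z_\kappa$ receives at least $J(q)+1-J(q)=1$.

*Direction 2.* Suppose the right side of (4.6) fails. If no guess with result $\kappa$ fits, then $z_\kappa$ receives $-J(q)\le0$.

Otherwise, consider any such guess $(\kappa',\eta)$. Put $\beta=\alpha_{\to p}\eta$ if $\kappa'\ne\bot$, and $\beta=\emptyset^p\eta$ if $\kappa'=\bot$. Then $\beta\le\alpha_{\to n}$ and $t\in\{p+1,p+2\}$. The prefix $\beta_{\to t}$ has configuration $\kappa$, so it is not silent and differs from $\alpha_{\to t}$. By Lemma 4.8, the predicted final state has the mode of $q$ and a digit smaller than the digit $a$ of $q$. The guess therefore contributes at most
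$$1+\Lambda+\dots+\Lambda^{i_a-1}\le r\Lambda^{i_a-1}.$$
All guesses together contribute at most $\Lambda^{i_a}\le J(q)$, so $z_\kappa$ is not activated.

**Output neurons.** Connect each $x\in\mathcal O$ in the same way as $z_\kappa$, using all guesses whose result calls for the output $x$. Both directions apply unchanged. No inhibitory neuron, and no connection into one, has been added to the accumulator. ∎

**Example 4.10.** For general networks and $d\le2$, the bounds give exact values:
$$K(r,1)=r,\qquad K(r,2)=\lfloor(r+2)^2/4\rfloor-1 .$$
The upper bounds follow from (4.3), because $V_1$ is a positive integer. For $d=1$, the lower bound is Theorem 4.9.

For $d=2$, take $M=1$ and $\lambda=T=\lfloor r/2\rfloor+1$. The values of these parameters were used only to keep levels in range, and to make a difference of $M$ grow to $T$ in $d-1$ steps. There is now no rounding, so a difference of $1$ grows to $T$ in one step. Levels are at most $\lambda(\lambda-1)+k$, which is below $(r+1)T$ whenever $k<\lambda(r+2-\lambda)=\lfloor(r+2)^2/4\rfloor$. ∎

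### 4.3 Trade-off and Separation

Recall that $K(r,d)$ is the largest $k$ such that general networks with $r$ inhibitory neurons implement all regular behaviors over $k$ input neurons with delay $d$. Define $K^{\mathrm s}(r,d)$ in the same way for strict networks.

**Theorem 4.11.** As $r+d\to\infty$,
$$K(r,d)=(1+o(1))\,c_d\,(r+1)^d .$$
For all $r,d\ge1$, with $\rho=(r+\sqrt{r^2+4})/2$,
$$\frac{\rho^d}{5d}\le K^{\mathrm s}(r,d)+1\le\frac{8\rho^{d+1}}{d}.$$

*Proof.* Theorems 4.4 and 4.9, together with $c_d\ge1/(ed)$, give
$$1\le\frac{K(r,d)+1}{c_d(r+1)^d}\le\min\Big\{\Big(1+\frac1{r+1}\Big)^d,\ 1+\varepsilon_d\Big\}.$$
The second term in the minimum tends to $1$ as $d\to\infty$, uniformly in $r$. The first tends to $1$ when $d$ is bounded and $r\to\infty$. Also $c_d(r+1)^d\to\infty$.

The strict bounds follow from the same theorems, since $\gamma c_d\ge1/(\varphi ed)>1/(5d)$. ∎

We can solve these relations for $r$ or for $d$.

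**Corollary 4.12.** Consider the task of implementing all regular behaviors over $k$ input neurons, as $k\to\infty$.

1. For fixed delay $d$, the least number of inhibitory neurons is $(1+o(1))(k/c_d)^{1/d}$, for general and strict networks alike.
2. With one inhibitory neuron, the least delay is $\lceil\log_2(ek\log_2k)+o(1)\rceil$.
3. With one inhibitory neuron and no self-connections, the least delay is $\log_\varphi(k\log_2k)+O(1)$.

*Proof.* For part 1, the strict parameters satisfy $\gamma\to1$ and $\rho\sim r$ as $r\to\infty$. So Theorems 4.4(1) and 4.9 show that $K$ and $K^{\mathrm s}$ are both asymptotic to $c_dr^d$. Parts 2 and 3 invert $K(1,d)\sim2^d/(ed)$ and $K^{\mathrm s}(1,d)=\Theta(\varphi^d/d)$. ∎

Since $1/\log_2\varphi\approx1.44$, forbidding a single connection increases the optimal delay by about $44$ percent, however many excitatory neurons are available.

### 4.4 On Network Size

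The proof of Theorem 4.9 uses exponentially many guesses. We can avoid them at the cost of a few time units.

We use the following consequence of Lemmas 4.3 and 4.4 and Theorem 4.5 of Ameloot and Van den Bussche (2015). If the languages of a monotone-regular behavior are recognized by nondeterministic automata with $P$ transitions in total, then a positive network with $O(P)$ auxiliary neurons implements the behavior with delay $1$.

**Theorem 4.13.** Let $k\ge2$, and let $d\geq 1$ be least with $2k\le\gamma c_d\rho^d$. Let $\mathbf B$ be a regular behavior over $k$ input neurons whose languages are recognized by nondeterministic automata with $P$ transitions in total. Then $\mathbf B$ is implemented with delay $d+2$ by a network with $r$ inhibitory neurons and $O(P+r^2k\log^3k)$ excitatory neurons. With the strict parameters, the network is strict.

For fixed $r$, this delay is optimal up to an additive constant, by Theorem 4.11.

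*Proof.* Minimality of $d$ gives $d=O(\log k)$ and $\rho^{d-1}=O(kd)$. Since $(\rho-\lambda)E\le\rho^{d-1}$, condition (4.4) holds for $M=\lfloor\rho^{d-1}/k\rfloor+1=O(d)$. The accumulator then has at most $r+1$ modes, with $O(rkd^2)$ levels each.

**Complementing the input.** Suppose $\alpha_{\to t}$ is not silent, and put $n=t+d-1$. Let $q_s$ be the state at time $s$, and $a_s$ its digit. Define
$$X=\lambda^{d-1}F(q_{t-1})+\sum_{s=t}^{n}\lambda^{n-s}\big(M|\alpha_s|-o_{a_s}\big).$$
By (4.5), $X$ equals the level at time $n$, minus $o_{a_n}$, plus a rounding error in $[0,E]$. Hence $0\le X<T+E=M\lambda^{d-1}$. Writing $[\cdot]$ for an indicator, we obtain
$$\begin{aligned}x\notin\alpha_t&\iff X-M\lambda^{d-1}[x\in\alpha_t]\ge0,\\ q_{t-1}=\bot&\iff X-M\lambda^{d-1}[q_{t-1}\ne\bot]\ge0.\end{aligned}\tag{4.7}$$
Expand $X$ using
$$\begin{aligned}|\alpha_s|&=\textstyle\sum_{x\in\mathcal I}[x\in\alpha_s],\\ F(q_{t-1})&=\textstyle-M+M[q_{t-1}\ne\bot]+\sum_{j\ge1}[F(q_{t-1})\ge j],\\ -o_{a_s}&=\textstyle-\rho T+\sum_{a=0}^{r}(\rho T-o_a)[q_s\ne\bot\text{ and }a_s=a].\end{aligned}$$
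Each subtraction in (4.7) cancels one term of the expansion. So all remaining indicators have nonnegative coefficients.

Each indicator of a state satisfies Claim 4.6 with $\mathcal H'=\mathcal H$. Those concerning $q_n$ are thus weighted sums, with legal signs, of the accumulator neurons at time $n$. Those concerning an earlier $q_s$ are computed by an excitatory neuron at time $s+1$, and passed along a path of excitatory neurons until time $n$. The input indicators are passed along in the same way.

Each test in (4.7) can now be made by one neuron at time $n+1=t+d$. To disable it when $t\le0$ or $\alpha_{\to t}$ is silent, give it a large weight from a copy of $\mathit{on}$ delayed by $d-1$ steps. Raise its threshold by the same amount, and rescale to threshold $1$.

Using $O(r^2kd^3)$ neurons in total, we thus obtain excitatory neurons $x^+$, $x^-$, and $\mathit{first}$ such that, at time $t+d$:

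- $x^+$ is active exactly when $x\in\alpha_t$;
- $x^-$ is active exactly when $x\notin\alpha_t$ and $\alpha_{\to t}$ is not silent;
- $\mathit{first}$ is active exactly when $\alpha_t$ is the first nonempty symbol.

**Recognizing the languages.** Encode a symbol $S$ as $\{x^+\mid x\in S\}\cup\{x^-\mid x\notin S\}$. Encode a string symbol by symbol, and add $\mathit{first}$ to its first symbol. The encoded languages are founded. They have automata with at most $2P$ transitions in total, obtained by relabeling and adding new start states.

Codes of different symbols are incomparable, and $\mathit{first}$ fires at most once. So the activity of the new neurons up to time $t+d$ embeds the code of a string $\beta$ exactly when $\beta$ is $\alpha_{\to t}$ without its leading empty symbols.

Feed this activity to the positive network of Ameloot and Van den Bussche for the encoded languages. That network reads the code of $\alpha_t$ at time $t+d+1$, and it outputs $\mathbf B(\alpha_{\to t})$ at time $t+d+2$. ∎

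## 5 Conclusion and Future Work

One inhibitory neuron closes the gap between monotone-regular and regular behaviors. For general networks we have determined the trade-off between input neurons, inhibitory neurons, and delay, including its leading constant. Some questions remain.

**The constant for strict networks.** For fixed $r$, Theorem 4.11 determines $K^{\mathrm s}(r,d)$ only up to a constant factor. We do not know whether $d\,K^{\mathrm s}(r,d)/\rho^d$ converges.

**Size at the optimal delay.** Theorem 4.13 spends a constant number of extra time units to obtain small networks. It is open whether polynomial size is possible at exactly the optimal delay.

**Weak or noisy inhibition.** Our constructions use strong and precisely tuned inhibitory weights, and the accumulator magnifies errors as readily as it magnifies input differences. It would be interesting to know how much of the lower bound survives when weights are bounded or neurons are unreliable.

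## A Weights for Reading the Accumulator (Claim 4.6)

Let $C$ be the difference between the largest and smallest values of $f$, and put
$$f^*(q)=f(q)+C\,|H(q)\cap\mathcal H'| .$$
Within a mode, $H(\sigma,v)$ grows with $v$. Consider the step from level $v-1$ to level $v$. If it gains no neuron of $\mathcal H'$, then $f^*$ does not decrease, by the assumption on $f$. If it gains one, then $f^*$ does not decrease, by the choice of $C$. Also $f^*(\sigma,0)\ge0$.

Assign the following weights:

- $f^*(\sigma,0)$ to $y_{\sigma,0}$;
- $f^*(\sigma,j)-f^*(\sigma,j-1)$ to $y_{\sigma,j}$, for $j\ge1$;
- $-C$ to each neuron of $\mathcal H'$, and $0$ to the other inhibitory neurons.

These have the required signs. Their sum over $N(\sigma,v)$ telescopes to
$$f^*(\sigma,v)-C\,|H(\sigma,v)\cap\mathcal H'|=f(\sigma,v),$$
and their sum over $N(\bot)=\emptyset$ is $0=f(\bot)$. ∎
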